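\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}\newcommand{\EE}{\mathbb{E}}\newcommand{\OO}{\mathbb{O}}
\newcommand{\UU}{\mathbb{U}}\newcommand{\VV}{\mathbb{V}}\newcommand{\TT}{\mathbb{T}}
\newcommand{\FF}{\mathbb{F}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\cQ}{\mathcal{Q}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cE}{\mathcal{E}}\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}\newcommand{\ba}{\mathbf{a}}\newcommand{\Hel}{D_{\rm H}}
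\newcommand{\deff}{d_{\rm eff}}\newcommand{\bnu}{\bar\nu}\newcommand{\bP}{\overline{\PP}}
\newcommand{\smallsec}[1]{\vskip4pt\noindent{\bf#1}}

\begin{document}
\title{Cover to Control Partially Observed Systems:\\
Provable Sample Efficiency without a Low-Rank Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guarantee of Wang, Cai, Yang, and Wang for partially observed Markov decision processes
(POMDPs), and its later refinements, rest on two kinds of conditions. (i) Short windows of
observations identify the distribution of the hidden state. (ii) The transition kernel has a small
rank $d$, and the sample complexity grows at least linearly with $d$. The second condition fails
once the state has a rich component, even one that the agent cannot influence.

We show that the rank is dispensable. Under future and past sufficiency, our algorithm, Cover to
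Control (CTC), finds an $\epsilon$-suboptimal policy in $O(1/\epsilon^2)$ episodes for transitions
of arbitrary, possibly infinite, rank. The rank is replaced by the concentrability coefficient
$\kappa$ of the best exploration policy, which CTC does not know. When the rank is finite, CTC also
attains the best known rank-based bound. A lower bound shows that past sufficiency, although
redundant for low-rank transitions, cannot be dropped from our result. When the past window has a
policy-independent inverse, our bounds match in the rank, the coverage, both sufficiency constants,
and $\epsilon$, up to logarithmic factors and in the range covered by the lower bound.
\end{abstract}

\section{Introduction}

In a Markov decision process (MDP), exploration does not require a low-dimensional transition.
Given a realizable model class, it is enough that one distribution covers the state distributions
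of all policies, even if that distribution is unknown \citep{xie,amortilaa}. This explains why large
uncontrolled components of the state need not make learning harder.

The theory of partially observed Markov decision processes (POMDPs) has instead relied on dimension.
\citet{wang} study transitions of rank $d$ under two conditions. Future sufficiency, with constant
$\nu$, recovers the state distribution from the next $k$ steps. Past sufficiency, with constant
$\gamma$, does so from the previous $\ell$ steps. Their algorithm, Embed to Control (ETC), has a
sample complexity proportional to $d^2/\epsilon^2$. \citet{cbm} remove past sufficiency and obtain
$d/\epsilon^2$, which is the best bound we know for this class. Both bounds are vacuous when the
rank is exponentially large or infinite.

We keep the two sufficiency conditions and remove the rank. In its place we use a number $\kappa$
such that, at each step, some policy visits every state at least $1/\kappa$ times as often as any
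other policy does. In the model of \citet{wang}, $\kappa$ is at most the feature dimension. It can
also stay bounded while the rank is infinite. Table \ref{tab} compares the bounds.

The main difficulty is that the covering policy depends on the unknown model. Each candidate model
proposes its own covering policy, and it may be wrong exactly where that policy goes. Moreover,
coverage concerns hidden states, so it need not transfer between models that predict similar
observations. Our analysis gives the proposed policy a small weight. The error that it introduces
is then a fraction of the error we are trying to bound, and can be absorbed.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Result & Transition & Sufficiency & Coefficient of $1/\epsilon^2$\\ \hline
\citet{wang} & rank $d$ & future, past & $d^2\gamma^2\nu^4A^{5k+3\ell+1}{\rm poly}(H)$\\
\citet{cbm} & rank $d$ & future & $d\,\nu^2A^{2k+1}H^2$\\
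Theorem \ref{thm:main}(a) & rank $d$ & future, no linear inverse & $d\,\nu^2A^{2k+1}H^2$\\
Theorem \ref{thm:main}(b) & any rank & future, past & $\kappa\,\gamma^3\nu^3A^{3k+3\ell+1}H^3$\\
Theorem \ref{thm:main}(c) & any rank & future, uniform past & $\kappa_0\gamma^2\nu^2A^{2k+2\ell+1}H^2$\\
\hline
\end{tabular}
\caption{Numbers of episodes for $A$ actions, horizon $H$, and total reward in $[0,1]$, omitting
logarithms and the complexity of the model class. Here $\kappa_0\le\kappa$ is the coverability of
the hidden state. One algorithm attains the last three rows simultaneously.}\label{tab}
\end{table}

\smallsec{Contributions.} We prove three results.
\begin{itemize}
\item Under future and past sufficiency, the $O(1/\epsilon^2)$ sample complexity holds with no
dependence on the rank (Theorem \ref{thm:main}).
\item For single-step revealing POMDPs, coverability of the hidden state is the only further
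structural condition needed (Corollary \ref{cor:single}).
\item Up to logarithms, $\min\{d,\kappa\gamma^2\}\cdot\min\{d,\nu^2\}/\epsilon^2$ episodes are
necessary (Theorem \ref{thm:lower}). In particular, future sufficiency and coverage alone admit no
polynomial rank-free bound.
\end{itemize}

\smallsec{Related Work.} Exploration in revealing POMDPs was analyzed by \citet{jin} and
\citet{liua}. Extensions to large state spaces and to predictive state representations include
\citet{wang,uehara,zhan,cbm,liub,zhong,guo}. These guarantees pay for a rank, a feature dimension, or
a related eluder-type dimension. The closest results are those of \citet{wang} and \citet{cbm}. From
the former we take the expansion of the error over bottleneck factors, followed by inversion of the
past window. From the latter we take the pattern of telescoping, bounding local errors by the
Hellinger distance, and decoupling in $d$ dimensions. Our form of future sufficiency is a multi-step
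version of the observability condition used by \citet{golowich}.

Coverability was introduced for MDPs by \citet{xie}, who also showed that it is unaffected by the
exogenous noise of \citet{efroni}. \citet{amortilab} study coverage of hidden states that can be
decoded exactly from one observation. \citet{zhang} evaluate policies in POMDPs from offline data.
There the data-collecting policy is given, and the uniform belief coverage constant is at least the
number of states. Our exploration rule follows the estimation-to-decisions principle of
\citet{fostera,fosterb}, which \citet{cbm} also use for estimating a model under all policies.
\citet{chenlb} prove lower bounds for revealing POMDPs from trees and combination locks. We keep the
tree and use hidden parity registers, a device familiar from hardness results for hidden Markov
models \citep{mossel}.

\smallsec{Notation.} Let $[H]=\{1,\ldots,H\}$. For nonnegative functions we write
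$\Hel^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Probability densities satisfy
$\|p-p'\|_1\le2\Hel(p,p')$, and neither distance increases under marginalization.

\section{Partially Observable Markov Decision Process}

The action set $\cA$ has size $A$, and the horizon is $H\ge2$. The state and observation spaces
$\cS$ and $\cO$ may be infinite. They carry countably generated $\sigma$-algebras and
$\sigma$-finite reference measures. A model $\theta$ specifies an initial density $\mu_1^\theta$,
emission densities $\OO^\theta_h(o\mid s)$, and transition densities $\PP^\theta_h(s'\mid s,a)$. At
step $h$ the agent sees $o_h\sim\OO^\theta_h(\cdot\mid s_h)$ and chooses $a_h$ from the history,
after which $s_{h+1}\sim\PP^\theta_h(\cdot\mid s_h,a_h)$.

\smallsec{Extended POMDP.} As in \citet{wang}, an episode continues without reward until $o_{H+k}$
is seen, where $k\ge0$. Let $\Pi$ be the set of randomized history-dependent policies that act
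uniformly at random from step $H$ on. This restriction does not affect rewards. Drawing a policy at
random before the episode is equivalent to a single policy, so $\Pi$ is closed under mixtures. We
write $\PP^{\theta,\pi}$ for the law of $\tau=(o_1,a_1,\ldots,o_{H+k})$ and $\EE^{\theta,\pi}$ for the
expectation. We write $\PP^\theta(\tau)$ for the density of the observations given the actions. For
models, or mixtures of models, let
\[
\Delta(\PP,\PP')=\max_{\pi\in\Pi}\|\PP^{\pi}-\PP'^{\pi}\|_1 .
\]
The maximum is attained, by backward induction over the finite action set.

\smallsec{Learning Objective.} The reward is a known function of the observations, and the total
reward of the first $H$ steps lies in $[0,1]$. For rewards in $[0,1]$ at each step, our upper bounds
are multiplied by $H^2$. Let $V^\pi(\theta)$ be the expected total reward. The true model $\theta^*$
belongs to a known finite class $\Theta$. Infinite classes are treated in \S\ref{sec:analysis}. A
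policy $\pi$ is $\epsilon$-suboptimal if $\max_{\pi'}V^{\pi'}(\theta^*)-V^\pi(\theta^*)\le\epsilon$.

\section{A Rank-Free Embedding for Prediction and Control}\label{sec:embedding}

\subsection{Coverable POMDP}

We write each transition as
\begin{equation}\label{eq:bottleneck}
\PP^\theta_h(s'\mid s,a)=\sum_{q\in\cQ}\psi^\theta_h(s'\mid q)\,\phi^\theta_h(q\mid s,a),
\end{equation}
where $\cQ$ is countable and both factors are probability kernels. Thus the system first draws a
bottleneck factor $q_h\sim\phi_h^\theta(\cdot\mid s_h,a_h)$ and then draws $s_{h+1}$ given $q_h$. The
low-rank POMDP of \citet{wang} is the case of finite $\cQ$. Every POMDP with countably many states
has the form \eqref{eq:bottleneck}, with $q_h=(s_h,a_h)$.

For $2\le h\le H$, let $\cX^\theta_h$ be the closed linear span in $L^1(\cS)$ of the densities
$\PP^\theta_{h-1}(\cdot\mid s,a)$. The rank is $d=\max_{\theta,h}\dim\cX^\theta_h\le|\cQ|$, and it may
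be infinite. Let $\PP^{\theta,\pi}_h$ be the density of $s_h$.

\begin{definition}[Coverage]\label{def:cover}
The class $\Theta$ has \emph{policy cover} $\kappa$ if, for every $\theta\in\Theta$ and $h\in[H]$,
some $\pi^\circ\in\Pi$ satisfies $\PP^{\theta,\pi}_h\le\kappa\,\PP^{\theta,\pi^\circ}_h$ almost
everywhere for all $\pi\in\Pi$. It has \emph{coverability} $\kappa_0$ if the same holds with constant
$\kappa_0$ and an arbitrary probability density in place of $\PP^{\theta,\pi^\circ}_h$.
\end{definition}

The policy $\pi^\circ$ depends on $\theta$ and $h$, so the agent does not know it. We can always take
$\kappa_0\le\kappa\le|\cQ|$. Indeed, $\PP^{\theta,\pi}_h$ is the mixture of the densities
$\psi^\theta_{h-1}(\cdot\mid q)$ with weights $\PP^{\theta,\pi}(q_{h-1}=q)$, and we may mix uniformly
the $|\cQ|$ policies that maximize these weights.

Let $z_h=(o_h,a_h,\ldots,o_{h+k})$. \emph{Integrals over the action coordinates of $z_h$ are averages
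with respect to the uniform distribution.} The forward emission operator embeds $f\in L^1(\cS)$ as
\[
(\UU^\theta_hf)(z_h)=\int\PP^\theta(o_h,\ldots,o_{h+k}\mid s_h,a_h,\ldots,a_{h+k-1})f(s_h)\ud s_h .
\]

\begin{assumption}[Future Sufficiency]\label{asu:future}
For all $\theta\in\Theta$, $2\le h\le H$, and $f\in\cX^\theta_h$, we have
$\|f\|_1\le\bnu\,\|\UU^\theta_hf\|_1$.
\end{assumption}

Since $\UU^\theta_h$ is a contraction, $\bnu\ge1$. \citet{wang} and \citet{cbm} sum over the $A^k$
action sequences and require a linear left inverse of norm at most $\nu$. Their condition implies
Assumption \ref{asu:future} with $\bnu=\nu A^k$. We do not require a linear inverse.

\subsection{Multi-Step Error Decomposition via Bellman Residual}

Let $\TT^\theta_h(o,a)f=\int\PP^\theta_h(\cdot\mid s,a)\OO^\theta_h(o\mid s)f(s)\ud s$, which belongs to
$\cX^\theta_{h+1}$. We extend the embedding by one step, and equip it with a norm:
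\[
(\VV^\theta_hf)(o,a,\cdot)=\UU^\theta_{h+1}\TT^\theta_h(o,a)f,\qquad
\|y\|_\star=\int_\cO\max_{a\in\cA}\|y(o,a,\cdot)\|_1\ud o .
\]
Note that $\|\VV^\theta_hf\|_\star\le\|f\|_1$. Let $b^\theta_h$ be the density of $s_h$ given
$(o_1,a_1,\ldots,o_{h-1},a_{h-1})$ under $\theta$. It does not depend on the policy, and it belongs to
$\cX^\theta_h$ for $h\ge2$.

\begin{definition}[Bellman Residual]
For $\theta,\theta'\in\Theta$, $2\le h\le H-1$, and $f\in L^1(\cS)$, let
\[
N^{\theta,\theta'}_h(f)=\inf_{g\in\cX^\theta_h}\|\VV^\theta_hg-\VV^{\theta'}_hf\|_\star .
\]
For the first step, let
$N^{\theta,\theta'}_1(b_1^{\theta'})=\|\VV^\theta_1\mu^\theta_1-\VV^{\theta'}_1\mu^{\theta'}_1\|_\star$.
\end{definition}

The residual measures how well $\theta$ can imitate the short future that $\theta'$ generates from
$f$. For $h\ge2$ it is a distance to a subspace. It is therefore a seminorm in $f$, and it is at most
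$\|f\|_1$. It takes the place of the Bellman operators of ETC, whose definition needs a linear
inverse.

\begin{lemma}[Error Decomposition]\label{lem:decomp}
Under Assumption \ref{asu:future}, for all $\theta,\theta'\in\Theta$ and $\pi\in\Pi$,
\[
\|\PP^{\theta,\pi}-\PP^{\theta',\pi}\|_1\le
2\bnu\sum_{h=1}^{H-1}\EE^{\theta',\pi}\bigl[N^{\theta,\theta'}_h(b^{\theta'}_h)\bigr].
\]
\end{lemma}
\begin{proof}Deferred to \S\ref{pf:decomp}.\end{proof}

\begin{lemma}[Detecting the Residual]\label{lem:detect}
Let $h\in[H-1]$, and let $\pi$ act uniformly from step $h$ on. Then
$\EE^{\theta',\pi}[N^{\theta,\theta'}_h(b^{\theta'}_h)^2]\le
8A\,\Hel^2(\PP^{\theta,\pi},\PP^{\theta',\pi})$.
\end{lemma}
\begin{proof}Deferred to \S\ref{pf:detect}.\end{proof}

\section{Algorithm Description of CTC}

Each iteration of CTC (i) forms a density estimate, (ii) identifies the models close to this
estimate, and (iii) collects one episode designed to expose all the other models.

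\smallsec{Density Estimation.} Given trajectories $\tau^1,\ldots,\tau^{t-1}$, let
\begin{equation}\label{eq:estimate}
\bP^t=\sum_{\theta\in\Theta}\omega^t(\theta)\,\PP^\theta,\qquad
\omega^t(\theta)\propto\prod_{i<t}\PP^\theta(\tau^i),\qquad
\cC^t=\bigl\{\theta\in\Theta:\Delta(\PP^\theta,\bP^t)\le\epsilon/2\bigr\}.
\end{equation}

\smallsec{Data Collection.} Among finitely supported distributions $p$ on $\Pi$, choose $p^t$ that
attains at least half of the supremum of
\begin{equation}\label{eq:design}
\min_{\theta\notin\cC^t}\EE_{\pi\sim p}\bigl[\Hel^2(\PP^{\theta,\pi},\bP^{t,\pi})\bigr].
\end{equation}
If $\cC^t=\Theta$, choose $p^t$ arbitrarily.

\smallsec{Planning.} After the last episode, plan in a model that belongs to the largest number of
the sets $\cC^t$. The algorithm does not use the rank, the coverage, the sufficiency constants, or
$\ell$. As with ETC, we make no claim of computational efficiency.

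\begin{algorithm}[h]
\caption{Cover to Control}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Class $\Theta$, accuracy $\epsilon$, number of episodes $T$.
\FOR{$t\in[T]$}
\STATE Compute $\bP^t$ and $\cC^t$ by \eqref{eq:estimate}, and $p^t$ by \eqref{eq:design}.
\STATE Draw $\pi^t\sim p^t$, run it for one episode, and record $\tau^t$.
\ENDFOR
\STATE {\bf Output:} $\hat\theta\in\arg\max_\theta|\{t:\theta\in\cC^t\}|$ and
$\hat\pi\in\arg\max_\pi V^\pi(\hat\theta)$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

Fix $\ell\ge1$ and $2\le h\le H-1$, and let $j=\max\{1,h-\ell\}$. For $\pi\in\Pi$ and
$\ba\in\cA^{h-j}$, the policy $\pi\circ\ba$ follows $\pi$ before step $j$, plays $\ba$ at steps
$j,\ldots,h-1$, and then acts uniformly. For given $(\theta,h,\ba)$, let $J^\pi(w,q)$ be the joint
density of $w=(o_j,\ldots,o_{h-1})$ and $q_{h-1}=q$ under $\pi\circ\ba$. Its marginals are $J^\pi(w)$
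and $J^\pi(q)$.

\begin{assumption}[Past Sufficiency]\label{asu:past}
There is $\gamma\ge1$ with the following property. For all $(\theta,h,\ba)$ and $\pi\in\Pi$, some
measurable function $L$ satisfies, for all $w,q,q'$,
\[
\sum_{q''\in\cQ}|L(q'',w)|\le\gamma,\qquad
\int L(q,w')J^\pi(w',q')\ud w'=\ind\{q=q'\}\,J^\pi(q).
\]
We call past sufficiency \emph{uniform} if $L$ can be chosen independently of $\pi$.
\end{assumption}

This says that the reverse emission operator $v\mapsto\sum_qv_qJ^\pi(\cdot\mid q)$ has a left inverse
of norm at most $\gamma$ on the factors of positive probability. It is the past sufficiency of
\citet{wang} in the form that their proof uses, namely for mixed policies and for one action sequence
at a time. Their main text states it with the action sequences stacked. Case (a) below does not use
past sufficiency, so it holds under either reading. Their dummy observations before step $1$ are
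independent of the state, and we omit them.

\begin{theorem}\label{thm:main}
Let Assumption \ref{asu:future} hold, and let $\epsilon,\delta\in(0,1)$. Let $\deff$ be any of the
following quantities whose condition is met.
\begin{center}
\begin{tabular}{lll}
{\rm(a)} & $d$ & if the rank is finite;\\
{\rm(b)} & $\kappa\,\gamma^3\,\bnu\,H A^{3\ell}$ & under Assumption \ref{asu:past} with policy cover $\kappa$;\\
{\rm(c)} & $\kappa_0\gamma^2A^{2\ell}$ & under uniform past sufficiency with coverability $\kappa_0$;\\
{\rm(d)} & $\kappa_0\gamma^2\,\bnu\,HA^{3\ell}/\epsilon$ & under Assumption \ref{asu:past} with coverability $\kappa_0$.
\end{tabular}
\end{center}
Suppose that
\[
T\ge4\cdot10^5\cdot\deff\cdot\bnu^2AH^2\cdot\log(|\Theta|/\delta)/\epsilon^2 .
\]
Then, with probability at least $1-\delta$, the output of Algorithm \ref{alg} satisfies
$\Delta(\PP^{\hat\theta},\PP^{\theta^*})\le\epsilon$, and $\hat\pi$ is $\epsilon$-suboptimal.
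\end{theorem}
\begin{proof}Deferred to \S\ref{pf:main}.\end{proof}

Case (b) is the main result. It retains the two sufficiency conditions of ETC and the rate
$1/\epsilon^2$, and it does not involve the rank. Case (a) is the rate of \citet{cbm}, here without a
linear inverse, so CTC loses nothing when the rank is small. Case (d) shows that the weaker notion of
coverability already gives a polynomial bound, with rate $1/\epsilon^3$. The exploration ignores the
reward, so the guarantee holds for all reward functions at once.

Like \citet{cbm}, we use the complexity of the model class in place of the density estimation oracle
of ETC. If $\Theta$ is infinite, run CTC on a subset that is a $\min\{\epsilon,\delta/T\}$-net for
$\Delta$. The laws of the data under $\theta^*$ and under its nearest net point differ by at most
$\delta$ in total variation. Hence the theorem holds with the size of the net in place of $|\Theta|$,
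accuracy $2\epsilon$, and failure probability $2\delta$. We compare exponents of $H$ with
\citet{cbm} only, because the exponent printed by \citet{wang} does not appear to count the sum over
steps in their performance difference bound.

The next lemma shows that the gain over rank-based bounds is unbounded.

\begin{lemma}[Uncontrolled Components]\label{lem:exo}
Take a model with finite $\cQ$ that satisfies Assumptions \ref{asu:future} and \ref{asu:past}. Append
to its state an independent uncontrolled Markov chain $\xi_h$ on a countable set. At each step,
independently with probability $1/2$, append $\xi_h$ to the observation. The new model satisfies the
two assumptions with $2\bnu$ and $2\gamma$, and it has policy cover $|\cQ|$.
\end{lemma}
\begin{proof}Deferred to \S\ref{pf:exo}.\end{proof}

This operation multiplies the rank of each transition by that of the chain, which may be infinite. It
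multiplies the bound of case (b), evaluated at $\kappa=|\cQ|$, by a constant.

\begin{corollary}[Single-Step Revealing POMDP]\label{cor:single}
Let $\cS$ be countable, and let every emission operator $\OO^\theta_h:\ell^1(\cS)\to L^1(\cO)$ have a
linear left inverse of norm at most $\nu$. Then the conclusion of Theorem \ref{thm:main} holds with
\[
T=O\bigl(\min\{d,\ \kappa_0\nu^2A^2\}\cdot\nu^2AH^2\log(|\Theta|/\delta)/\epsilon^2\bigr).
\]
\end{corollary}
\begin{proof}
Assumption \ref{asu:future} holds with $k=0$ and $\bnu=\nu$. Take $q_h=(s_h,a_h)$ and $\ell=1$. The
left inverse of $\OO^\theta_{h-1}$ has a kernel $L_0$ with $\sum_s|L_0(s,o)|\le\nu$. Then
$L((s,a),o)=\ind\{a=\ba\}L_0(s,o)$ gives uniform past sufficiency with $\gamma=\nu$. Apply cases (a)
and (c).
\end{proof}

In the following lower bound, $\gamma=\infty$ means that past sufficiency is not required.

\begin{theorem}\label{thm:lower}
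Let $\kappa\ge4$, $4\kappa\le d<\infty$, $240\log_2d\le\bnu<\infty$, $\bnu\le\gamma\le\infty$, and
$0<\epsilon\le1/16$. There is a class $\Theta$ with $A=2$, $k=\ell=1$, and
$\log_2|\Theta|\le H\le2\log_2d$ that has rank at most $d$ and policy cover $\kappa$, and satisfies
future sufficiency with $\bnu$ and uniform past sufficiency with $\gamma$, such that the following
holds. Any algorithm that uses $T$ episodes and, for every $\theta^*\in\Theta$, returns an
$\epsilon$-suboptimal policy with probability at least $3/4$ has
\[
T\ge\frac{c_0}{\epsilon^2}\cdot\min\Bigl\{d,\frac{\kappa\gamma^2}{\log^2d}\Bigr\}\cdot
\min\Bigl\{d,\frac{\bnu^2}{\log^2d}\Bigr\},
\]
where $c_0>0$ is an absolute constant. If $\gamma=\bnu$, the class also satisfies the hypothesis of
Corollary \ref{cor:single} with $\nu=\bnu$.
\end{theorem}
\begin{proof}Deferred to \S\ref{pf:lower}.\end{proof}

Theorem \ref{thm:lower} has three consequences. (i) Without past sufficiency,
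$\Omega(d/\epsilon^2)$ episodes can be necessary although $\kappa=4$ and all other parameters are
$O(\log d)$. (ii) Under uniform past sufficiency and for $d\ge\bnu^2$, the dependence
$\min\{d,\kappa_0\gamma^2\}\,\bnu^2/\epsilon^2$ given by cases (a) and (c) is optimal up to
logarithms. (iii) For single-step revealing POMDPs of unrestricted rank, the optimal power of $\nu$ is
four, whereas rank-based bounds have the power two. This follows by taking $d\approx\kappa\nu^2$.

\section{Conclusion}

Under future and past sufficiency, coverage of the hidden state can replace the low-rank transition,
and past sufficiency is what makes the replacement possible. Two gaps remain. We do not know whether
the extra factor $\gamma\bnu HA^\ell$ in case (b) of Theorem \ref{thm:main}, relative to case (c), is
necessary. We also do not know the optimal power of $\epsilon$ in case (d).

\appendix

\section{Proof of Preliminary Result}

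\subsection{Proof of Lemma \ref{lem:decomp}}\label{pf:decomp}
\begin{proof}
Write $b_h=b^{\theta'}_h$ and $\EE=\EE^{\theta',\pi}$, and fix $\iota>0$. Let $g_1=\mu^\theta_1$. For
$2\le h\le H-1$, fix a dense sequence in $\cX^\theta_h$, and let $g_h$ be its first element that
attains the infimum defining $N^{\theta,\theta'}_h(b_h)$ up to $\iota$. Then $g_h$ is a measurable
function of the history, and
\[
\varepsilon_h:=\|\VV^\theta_hg_h-\VV^{\theta'}_hb_h\|_\star\le N^{\theta,\theta'}_h(b_h)+\iota .
\]
Integrating out the last observation turns $\VV_h$ into $\UU_h$, and an average over $a_h$ is at most
the maximum. Hence
\begin{equation}\label{eq:marginal}
\|\UU^\theta_hg_h-\UU^{\theta'}_hb_h\|_1\le\varepsilon_h .
\end{equation}

Define a signed measure $M_h$ on trajectories as follows. Generate the first $h-1$ observations and
actions from $\PP^{\theta',\pi}$. Then continue with $\theta$ and $\pi$, starting from the signed state
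density $g_h$. In particular, $M_1=\PP^{\theta,\pi}$.

Let $h\le H-2$. Fix the history before step $h$, and let $p(o)$ be the conditional density of $o_h$
under $\theta'$. After $(o_h,a_h)=(o,a)$, the measures $M_h$ and $M_{h+1}$ both continue with $\theta$
and $\pi$. They start from $\TT^\theta_h(o,a)g_h$ and $p(o)g_{h+1}$, respectively, and both of these lie
in $\cX^\theta_{h+1}$. Bayes' rule gives
$p(o)\,\UU^{\theta'}_{h+1}b_{h+1}=(\VV^{\theta'}_hb_h)(o,a,\cdot)$. Thus Assumption \ref{asu:future} and
\eqref{eq:marginal} imply
\[
\|\TT^\theta_h(o,a)g_h-p(o)g_{h+1}\|_1\le
\bnu\,\|(\VV^\theta_hg_h-\VV^{\theta'}_hb_h)(o,a,\cdot)\|_1+\bnu\,p(o)\,\varepsilon_{h+1}.
\]
The continuation is a Markov kernel, so it does not increase the $L^1$ norm. Averaging over $a\sim\pi$
and integrating over $o$ and the history, we get
$\|M_h-M_{h+1}\|_1\le\bnu\,\EE[\varepsilon_h+\varepsilon_{h+1}]$.

Finally, $\pi$ is uniform from step $H$ on, so
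$\|M_{H-1}-\PP^{\theta',\pi}\|_1\le\EE[\varepsilon_{H-1}]$. Add these bounds, use $\bnu\ge1$, and let
$\iota\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:detect}}\label{pf:detect}
\begin{proof}
We start with an inequality that is also used later. Let $y,y'\ge0$ be functions of $(o,a,z)$ whose
integrals over $z$ do not depend on $a$. Let $|y|$ and $|y'|$ be their integrals over $(o,z)$, and
compute $\Hel(y,y')$ with $a$ uniform. Then
\begin{equation}\label{eq:star}
\|y-y'\|_\star\le\sqrt A\,\bigl(|y|^{1/2}+|y'|^{1/2}\bigr)\Hel(y,y').
\end{equation}
To see this, restrict both functions to the maximizing action $a(o)$, and apply the Cauchy--Schwarz
inequality to $|\sqrt y-\sqrt{y'}|\cdot(\sqrt y+\sqrt{y'})$. The first factor has $L^2$ norm at most
$\sqrt A\,\Hel(y,y')$, since $a(o)$ has weight $1/A$. The second has $L^2$ norm at most
$|y|^{1/2}+|y'|^{1/2}$.

Now consider the squared Hellinger distance between the two laws of the trajectory up to
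$o_{h+k+1}$. Fix a history before step $h$, with densities $p$ and $p'>0$ under $\theta$ and $\theta'$.
Write $N=N^{\theta,\theta'}_h(b^{\theta'}_h)$. If $p=0$, this history contributes $p'\ge p'N^2$.
Otherwise, let $y=\VV^\theta_hb^\theta_h$, $y'=\VV^{\theta'}_hb^{\theta'}_h$, and
$\varrho=1-\Hel^2(y,y')/2\in[0,1]$. By \eqref{eq:star}, $N^2\le\|y-y'\|_\star^2\le8A(1-\varrho)$. The
history contributes
\[
p+p'-2\varrho\sqrt{pp'}\ge p'(1-\varrho^2)\ge p'(1-\varrho)\ge p'N^2/(8A).
\]
Integrating over histories proves the lemma.
\end{proof}

\section{Proof of Main Result}

\subsection{From Disagreement to Information}

The following lemma says that if the models disagree with an estimate on average, each under its own
policy, then a single policy detects the disagreement.

\begin{lemma}[Common Experiment]\label{lem:key}
Assume the setting of Theorem \ref{thm:main}. Let $\omega$ be a distribution on $\Theta$, and let
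$\bP$ be any mixture of models in $\Theta$. Define
\[
\cE=\EE_{\theta\sim\omega}\bigl[\Delta(\PP^\theta,\bP)\bigr],\qquad
\sigma^2=\sup_{\pi\in\Pi}\EE_{\theta\sim\omega}\bigl[\Hel^2(\PP^{\theta,\pi},\bP^\pi)\bigr].
\]
If $\cE\ge\epsilon/2$, then $\cE\le100\,\bnu H\sqrt{A\deff}\cdot\sigma$.
\end{lemma}
\begin{proof}Deferred to \S\ref{pf:key}.\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
Let $D_t^2=\EE_{\pi\sim p^t}[\Hel^2(\PP^{\theta^*,\pi},\bP^{t,\pi})]$ and
$Z_t=(\bP^t(\tau^t)/\PP^{\theta^*}(\tau^t))^{1/2}$. Given the earlier episodes, $Z_t$ has mean
$1-D_t^2/2\le e^{-D_t^2/2}$. Therefore $\prod_tZ_te^{D_t^2/2}$ has mean at most one. By
\eqref{eq:estimate},
\[
\prod_t\bP^t(\tau^t)=\frac1{|\Theta|}\sum_\theta\prod_t\PP^\theta(\tau^t),
\]
so $\prod_tZ_t\ge|\Theta|^{-1/2}$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:budget}
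\sum_{t=1}^TD_t^2\le2\log(|\Theta|/\delta).
\end{equation}

Let $\Gamma=10^4\,\bnu^2H^2A\deff$, and suppose that $\theta^*\notin\cC^t$. Since $\Theta$ is finite,
the minimax theorem shows that the supremum of \eqref{eq:design} equals
\[
\min_\omega\ \sup_{\pi\in\Pi}\ \EE_{\theta\sim\omega}\bigl[\Hel^2(\PP^{\theta,\pi},\bP^{t,\pi})\bigr],
\]
where $\omega$ ranges over distributions on $\Theta\setminus\cC^t$. Every such $\omega$ has
$\cE\ge\epsilon/2$. By Lemma \ref{lem:key}, this value is at least $\epsilon^2/(4\Gamma)$, and so
$D_t^2\ge\epsilon^2/(8\Gamma)$.

On the event \eqref{eq:budget}, it follows that $\theta^*\notin\cC^t$ for at most
$16\Gamma\log(|\Theta|/\delta)/\epsilon^2<T/2$ indices $t$. Thus $\theta^*$, and hence also
$\hat\theta$, belongs to more than half of the sets $\cC^t$. Some $\cC^t$ contains both, which gives
$\Delta(\PP^{\hat\theta},\PP^{\theta^*})\le\epsilon$. The total reward lies in $[0,1]$, so
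$|V^\pi(\hat\theta)-V^\pi(\theta^*)|\le\epsilon/2$ for every $\pi$. Hence $\hat\pi$ is
$\epsilon$-suboptimal.
\end{proof}

\section{Proof of Auxiliary Result}

\subsection{Proof of Lemma \ref{lem:key}}\label{pf:key}
\begin{proof}
Let $\theta,\theta',\theta''$ be independent draws from $\omega$. Let $\pi_\theta$ attain
$\Delta(\PP^\theta,\bP)$, and let $\bar\pi$ be the mixture of the policies $\pi_\theta$ under $\omega$.
For every fixed $\pi$ we have $\EE_{\theta'}\|\PP^{\theta',\pi}-\bP^\pi\|_1\le2\sigma$. The triangle
inequality through $\PP^{\theta',\pi_\theta}$ and Lemma \ref{lem:decomp} therefore give
\begin{equation}\label{eq:reduce}
\cE\le2\sigma+2\bnu\sum_{h=1}^{H-1}e_h,\qquad
e_h=\EE_{\theta,\theta'}\EE^{\theta',\pi_\theta}\bigl[N^{\theta,\theta'}_h(b^{\theta'}_h)\bigr].
\end{equation}
Let $\pi$ be uniform from step $h$ on, and suppose that it does not depend on $(\theta,\theta')$.
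Lemma \ref{lem:detect} and the triangle inequality for $\Hel$ through $\bP^\pi$ give
\begin{equation}\label{eq:insample}
\EE_{\theta,\theta'}\EE^{\theta',\pi}\bigl[N^{\theta,\theta'}_h(b^{\theta'}_h)^2\bigr]\le32A\sigma^2 .
\end{equation}
The first residual does not depend on the policy, so $e_1\le\sqrt{32A}\,\sigma$. From now on, fix
$2\le h\le H-1$. When $\theta'$ is fixed, we write $N_\theta=N^{\theta,\theta'}_h$.

\smallsec{Part I: Case (a).} Fix $\theta'$ and choose coordinates on $\cX^{\theta'}_h$. Let
$b=b^{\theta'}_h$ and $\Sigma=\EE^{\theta',\bar\pi}[bb^\top]$. For $f$ in the range of $\Sigma$, the
Hahn--Banach theorem gives $v$ with $v^\top f=N_\theta(f)$ and $|v^\top f'|\le N_\theta(f')$ for all
$f'\in\cX^{\theta'}_h$. Hence
\[
N_\theta(f)^2\le(f^\top\Sigma^\dagger f)(v^\top\Sigma v)\le
(f^\top\Sigma^\dagger f)\,\EE^{\theta',\bar\pi}[N_\theta(b)^2].
\]
Under $\pi_\theta$ with $\theta\sim\omega$, the belief $b$ lies in the range of $\Sigma$ almost surely,
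and $b^\top\Sigma^\dagger b$ has mean at most $d$. The law of $b$ does not depend on the actions from
step $h$ on, so \eqref{eq:insample} applies to $\bar\pi$. The Cauchy--Schwarz inequality gives
$e_h\le\sqrt{32Ad}\,\sigma$, and \eqref{eq:reduce} proves case (a).

\smallsec{Part II: Expansion over the Bottleneck Factor.} Fix $\theta'$, and write
$\psi_q=\psi^{\theta'}_{h-1}(\cdot\mid q)$. The belief $b^{\theta'}_h$ is the conditional mean of
$\psi_{q_{h-1}}$ given the history, and $N_\theta$ is convex. Moreover, the probability that a policy
$\pi$ plays $\ba$ in the window and reaches $q$ is at most the probability that $\pi\circ\ba$ reaches
$q$. Therefore
\begin{equation}\label{eq:expand}
e_h\le\sum_{\ba}\EE_{\theta'}[S(\theta',\ba)],\qquad
S(\theta',\ba)=\EE_\theta\sum_qJ^{\pi_\theta}(q)\,N_\theta(\psi_q).
\end{equation}
Here $J$ is computed for $(\theta',h,\ba)$, and there are at most $A^\ell$ sequences $\ba$.

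Fix $\ba$ as well. Let $f^\pi(w)=\sum_qJ^\pi(w,q)\psi_q$, which is the joint density of $w$ and $s_h$.
If $L$ is the function that Assumption \ref{asu:past} provides for $\pi$, then
$J^\pi(q)\psi_q=\int L(q,w)f^\pi(w)\ud w$. Since $N_\theta$ is a continuous seminorm,
\begin{equation}\label{eq:invert}
J^\pi(q)\,N_\theta(\psi_q)\le\int|L(q,w)|\,N_\theta(f^\pi(w))\ud w .
\end{equation}
Finally, $J^\pi$ is the image of $\PP^{\theta',\pi}_j$ under a Markov kernel that does not depend on
$\pi$. Thus the bounds of Definition \ref{def:cover} pass to $J^\pi$ and its marginals. With policy
cover $\kappa$, we have $J^\pi\le\kappa J^{\pi^\circ}$, where $\pi^\circ$ is the covering policy of
$\theta'$ at step $j$. With coverability $\kappa_0$, we have $J^\pi\le\kappa_0J^\circ$ for a probability
density $J^\circ$.

\smallsec{Part III: Case (c).} Let $\|\cdot\|_{\omega}$ be the $L^2$ norm with respect to
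$(\theta,\theta'')$. We use, in order, the Cauchy--Schwarz inequality with independence, the bound
\eqref{eq:invert} with the common $L$ and Minkowski's inequality, and the Cauchy--Schwarz inequality
with weight $\kappa_0J^\circ(w)\ge J^{\pi_{\theta''}}(w)$. This gives
\begin{align*}
S(\theta',\ba)&\le\sum_q\bigl\|J^{\pi_{\theta''}}(q)N_\theta(\psi_q)\bigr\|_\omega
\le\gamma\int\bigl\|N_\theta(f^{\pi_{\theta''}}(w))\bigr\|_\omega\ud w\\
&\le\gamma\sqrt{\kappa_0}\,\Bigl(\EE_{\theta,\theta''}\int
\frac{N_\theta(f^{\pi_{\theta''}}(w))^2}{J^{\pi_{\theta''}}(w)}\ud w\Bigr)^{1/2},
\end{align*}
with $0/0=0$. The ratio $f^\pi(w)/J^\pi(w)$ is the conditional mean of $b^{\theta'}_h$ given $w$ under
$\pi\circ\ba$. By Jensen's inequality, the last integral is at most
$\EE^{\theta',\pi_{\theta''}\circ\ba}[N_\theta(b^{\theta'}_h)^2]$. Average over $\theta'$, and apply
\eqref{eq:insample} for each $\theta''$. We obtain $e_h\le A^\ell\gamma\sqrt{32A\kappa_0}\,\sigma$, and
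\eqref{eq:reduce} proves case (c).

\smallsec{Part IV: Cases (b) and (d).} Now $L$ depends on the policy, so we apply \eqref{eq:invert} to
one mixture only. Set
\[
\text{(b):}\quad\lambda=\frac1{8\gamma\bnu HA^\ell},\quad B^2=\frac\kappa\lambda;
\qquad\qquad
\text{(d):}\quad\lambda=0,\quad B^2=\frac{8\kappa_0\bnu HA^\ell}\epsilon .
\]
In both cases $B\ge1$ and $\gamma^2A^{2\ell}B^2=8\deff$. If $B\sigma>1$, the lemma follows from
$\cE\le2$. We therefore assume $B\sigma\le1$.

Fix $(\theta',\ba)$. Let $\tilde\pi=(1-\lambda)\bar\pi+\lambda\pi^\circ$, and let $L$ correspond to
$\tilde\pi$. This policy may depend on $\theta'$, but it does not depend on $\theta$. Let
$r_\theta(q)=J^{\pi_\theta}(q)/J^{\tilde\pi}(q)$ if this ratio is defined and at most $B^2$, and let
$r_\theta(q)=0$ otherwise. Then $\EE_\theta[r_\theta(q)]\le1/(1-\lambda)\le2$.

In case (b) the truncation discards nothing, because
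$J^{\pi_\theta}\le\kappa J^{\pi^\circ}\le B^2J^{\tilde\pi}$. We set $\varsigma=0$. In case (d), Markov's
inequality shows that each $q$ is discarded with probability at most $B^{-2}$ over $\theta$. Since
$J^{\pi_\theta}(q)\le\kappa_0J^\circ(q)$, the expected discarded mass is at most
$\varsigma=\kappa_0/B^2$. Using $N_\theta(\psi_q)\le1$ and \eqref{eq:invert}, we obtain
\begin{equation}\label{eq:weights}
S(\theta',\ba)\le\varsigma+\EE_\theta\int R_\theta(w)\,N_\theta(f^{\tilde\pi}(w))\ud w,\qquad
R_\theta(w)=\sum_qr_\theta(q)|L(q,w)| .
\end{equation}
For every $w$ we have $R_\theta(w)\le\gamma B^2$ and $\EE_\theta[R_\theta(w)]\le2\gamma$. Consequently,
$\EE_\theta[R_\theta(w)^2]\le2\gamma^2B^2$.

Let $y^\pi_\theta(w)$ be the joint density of $(w,o_h,a_h,z_{h+1})$ under $\theta$ and $\pi\circ\ba$,
viewed as a function of $(o_h,a_h,z_{h+1})$, with the uniform reference measure on actions. Define
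$\bar y^\pi(w)$ in the same way for $\bP$. The function $y^\pi_\theta(w)$ is the image under
$\VV^\theta_h$ of the joint density of $w$ and $s_h$, which lies in $\cX^\theta_h$. In particular,
$y^\pi_{\theta'}(w)=\VV^{\theta'}_hf^\pi(w)$. Hence
\begin{equation}\label{eq:split}
N_\theta(f^{\tilde\pi}(w))\le\|y^{\tilde\pi}_\theta(w)-\bar y^{\tilde\pi}(w)\|_\star
+\|y^{\tilde\pi}_{\theta'}(w)-\bar y^{\tilde\pi}(w)\|_\star .
\end{equation}

\emph{The first term of \eqref{eq:split}.} Let
$D_\theta(w)=\Hel(y^{\tilde\pi}_\theta(w),\bar y^{\tilde\pi}(w))$, and let
$\bar p(w)=|\bar y^{\tilde\pi}(w)|$, which is a probability density. Since $\tilde\pi$ does not depend
on $\theta$, we have $\EE_\theta\int D_\theta^2\ud w\le\sigma^2$. The triangle inequality in $L^2$ gives
$|y^{\tilde\pi}_\theta(w)|^{1/2}\le\bar p(w)^{1/2}+D_\theta(w)$. By \eqref{eq:star} and the
Cauchy--Schwarz inequality, the contribution of this term to \eqref{eq:weights} is at most
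\[
\sqrt A\,\EE_\theta\int R_\theta\bigl(2\sqrt{\bar p}\,D_\theta+D_\theta^2\bigr)\ud w
\le\sqrt A\,\bigl(2\sqrt2\,\gamma B\sigma+\gamma B^2\sigma^2\bigr)\le4\sqrt A\,\gamma B\sigma .
\]

\emph{The second term of \eqref{eq:split}.} This term does not depend on $\theta$, and $y^\pi$ is
linear under mixtures of policies. Its contribution is therefore at most
\[
2\gamma\int\|y^{\bar\pi}_{\theta'}(w)-\bar y^{\bar\pi}(w)\|_\star\ud w
+2\gamma\lambda\int\|y^{\pi^\circ}_{\theta'}(w)-\bar y^{\pi^\circ}(w)\|_\star\ud w ,
\]
where the second summand is absent in case (d). By \eqref{eq:star} and the Cauchy--Schwarz inequality,
the first integral is at most $2\sqrt A\,\Hel(\PP^{\theta',\bar\pi\circ\ba},\bP^{\bar\pi\circ\ba})$. Its
mean over $\theta'$ is at most $2\sqrt A\,\sigma$.

We cannot treat the second integral in this way, because $\pi^\circ$ depends on $\theta'$. However,
modify $\pi^\circ\circ\ba$ so that at step $h$ it plays the maximizing action for $(w,o_h)$. The
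integral is the $L^1$ distance between two marginals under this policy, so it is at most
$\Delta(\PP^{\theta'},\bP)$. Its mean over $\theta'$ is at most $\cE$.

Substituting these bounds into \eqref{eq:weights} and \eqref{eq:expand}, and using $B\ge1$, we get
\[
e_h\le A^\ell\bigl(8\sqrt A\,\gamma B\sigma+2\gamma\lambda\cE+\varsigma\bigr).
\]
This bound also holds for $e_1$. In both cases
$2\gamma\lambda\cE+\varsigma\le\cE/(4\bnu HA^\ell)$, where case (d) uses $\cE\ge\epsilon/2$. Thus
\eqref{eq:reduce} gives
\[
\cE\le16\,\bnu HA^\ell\sqrt A\,\gamma B\sigma+\cE/2 .
\]
We conclude that $\cE\le32\sqrt8\,\bnu H\sqrt{A\deff}\,\sigma$, and $32\sqrt8<100$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exo}}\label{pf:exo}
\begin{proof}
Conditioned on the path of the chain and on the steps at which it is shown, every policy acts as a
policy of the original model. Hence the original covering policy, which ignores the chain, covers the
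new state with the same constant.

For future sufficiency, let $f$ belong to the new space $\cX_h$. Each slice $f(\cdot,\xi)$ belongs to
the original space. Restrict the embedding to the event that $\xi_h$ is shown, and integrate out the
later observations of the chain. The result has norm
$\frac12\sum_\xi\|\UU_hf(\cdot,\xi)\|_1\ge\|f\|_1/(2\bnu)$, where $\UU_h$ is the original operator.

For past sufficiency, take $(q_{h-1},\xi_{h-1})$ as the bottleneck factor. Given $\xi_{h-1}=\xi$, the
policy $\pi$ acts before step $j$ as a mixture of original policies. Let $L_\xi$ be the function that
Assumption \ref{asu:past} provides for this mixture. Whether $\xi_{h-1}$ is shown is independent of
the original trajectory and of the chain. Therefore
\[
L((q,\xi),w)=2\cdot\ind\{w\text{ shows }\xi_{h-1}=\xi\}\cdot L_\xi(q,w_0)
\]
satisfies the assumption with $2\gamma$, where $w_0$ is the original part of $w$.
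\end{proof}

\section{Proof of the Lower Bound}\label{pf:lower}

We prove Theorem \ref{thm:lower}. Set
\[
c=\lfloor\log_2\kappa\rfloor-2,\qquad m=\lfloor\log_2d\rfloor-3,\qquad n=m-c\ge1,\qquad H=2m+1,
\]
\[
\rho=\frac1{60m},\qquad\alpha=\frac2{\rho\gamma},\qquad\beta=\frac2{\rho\bnu},\qquad\eta=8\epsilon .
\]
Then $0\le\alpha\le\beta\le1/2$ and $\eta\le1/2$. Let $\cA=\FF_2$. A model is a triple
$\theta=(u^*,v,v')\in\FF_2^c\times\FF_2^n\times\FF_2^m$, which we also read as a sequence of $2m$
actions. For $x=(x_0,x_1,\ldots)$ we write $\langle v,x\rangle=\sum_{i\ge1}v_ix_i$.

\subsection{Construction}

A \emph{sensor of strength $\alpha$} on a finite set $X$ outputs a blank with probability $1-\rho$.
Otherwise it outputs a \emph{reading}, which is the true element with probability $\alpha$ and a
uniform element of $X$ with probability $1-\alpha$. An episode has three phases.
\begin{itemize}
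\item \emph{Steps $1,\ldots,c$.} The state is the string of previous actions, and it is observed. Let
$u$ be the string of all $c$ actions.
\item \emph{Steps $c+i$ for $i\in[n]$.} The state is $(u,x)$ with $x\in\FF_2^{n+1}$. On entry, $x_0=0$
and the other bits are uniform. The agent observes $u$ and a sensor of strength $\alpha$ applied to
$x$. Action $a$ adds $ax_i$ to $x_0$. With probability $\rho$, the transition is replaced by an
\emph{interruption}: the system moves to a marked and fully observed copy of the current state, and
then to an observed absorbing state with no reward.
\item \emph{Steps $m+i$ for $i\in[m]$.} The state is $x'\in\FF_2^{m+1}$. On entry it is drawn with
probability $2^{-m-1}(1+\eta\zeta)$, where
\[
\zeta=\ind\{u=u^*\}\cdot(-1)^{x_0+\langle v,x\rangle}\cdot(-1)^{x'_0+\langle v',x'\rangle}
\]
is evaluated at the exit value of $x$ and the entry value of $x'$. The agent observes a sensor of
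strength $\beta$ applied to $x'$. Action $a$ adds $ax'_i$ to $x'_0$.
\end{itemize}
At step $H$ the state is the bit $x'_0$. It is observed, and the reward is $R=\ind\{x'_0=0\}$. The
system then enters the absorbing state. We set $\zeta=R=0$ in interrupted episodes. The \emph{null
model}, indicated by a subscript $0$, is obtained by setting $\eta=0$.

\subsection{Verifying the Assumptions}

Each step has at most $2^{m+2}+1\le d$ states, which bounds the rank.

For $\alpha>0$, the sensor has the left inverse
$L(x,\tilde x)=(\ind\{x=\tilde x\}-(1-\alpha)/|X|)/(\rho\alpha)$, extended by zero at the blank. Its
norm is at most $2/(\rho\alpha)$. Marked and absorbing states have their own observations. Hence, for
finite $\gamma$, every emission operator has a left inverse of norm at most $\gamma$. As in the proof
of Corollary \ref{cor:single}, this gives uniform past sufficiency. It also proves the last claim of
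the theorem.

In the second phase, the next observation displays the current state with probability $\rho$, so
future sufficiency holds with $1/\rho\le\bnu$. In the third phase it holds with $2/(\rho\beta)=\bnu$.
All other states are observed.

We claim that the uniform policy is a covering policy. Interruptions are independent of the policy, so
we condition on their absence. In the first phase, the ratio of state probabilities is at most $2^c$.
In the second phase, every policy gives each state probability at most $2^{-n}$. The uniform policy
gives each reachable state probability at least $2^{-c-n-1}$. This is because $x_0$ is uniform unless
all bits processed so far vanish, in which case $x_0=0$ under every policy. Marked copies inherit the
ratio $2^{c+1}$, and the absorbing state has ratio $1$. In the third phase, the bits
$x'_1,\ldots,x'_m$ are uniform, so each state has probability at most $2^{-m}$. Under the uniform
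policy it has probability at least $(1-\eta)2^{-m-1}$. The ratio is at most $4$, and the same holds at
step $H$. Thus the class has policy cover $2^{c+2}\le\kappa$.

\subsection{Computing the Performance Difference}

Let $G$ be the event that no reading and no interruption occurs. Its probability $g$ does not depend on
the policy, and $1-g\le3m\rho=1/20$. On $G$, the observations before step $H$ are functions of the
actions. Hence, under the null model and given $G$, the actions have a law $\pi_G$ on $\FF_2^{2m}$, and
they are independent of the entry values of $x$ and $x'$.

For actions $(u,a,a')$, the exit value of $x_0$ is $\langle a,x\rangle$. In terms of the entry value of
$x'$, we have $R=(1+(-1)^{x'_0+\langle a',x'\rangle})/2$. By orthogonality of characters, the
conditional mean of $\zeta R$ is $\ind\{(u,a,a')=\theta\}/2$. Since
$V^\pi(\theta)=\EE^\pi_0[(1+\eta\zeta)R]$, we obtain
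\begin{equation}\label{eq:value}
\bigl|V^\pi(\theta)-V^\pi_0-\eta g\,\pi_G(\theta)/2\bigr|\le\eta(1-g).
\end{equation}

Under the null model, $x'$ is uniform given the history until the first reading of the third phase,
whatever actions are played, because each action permutes the states. The actions before that reading
therefore do not affect the attainable value. So some optimal policy of the null model has
$\pi_G(\theta)=1$. By \eqref{eq:value}, every $\pi$ with $\pi_G(\theta)\le1/2$ loses at least
$\eta(g/4-2(1-g))\ge11\eta/80>\epsilon$ under $\theta$. Consequently, no policy is
$\epsilon$-suboptimal for two different models.

\subsection{Bounding the Information}

Fix a policy $\pi$. The likelihood ratio of $\theta$ to the null model is
$1+\eta\,\EE_0[\zeta\mid\tau]$. Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$,
\[
{\rm KL}(\PP^\pi_0\,\|\,\PP^{\theta,\pi})\le\eta^2\,\EE^\pi_0\bigl[\EE_0[\zeta\mid\tau]^2\bigr].
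\]
Interrupted episodes contribute zero, so we may condition on no interruption. Let $X$ and $X'$ now
denote the entry values of $x$ and $x'$. Under the null model they are independent given $\tau$, with
posteriors $p$ and $p'$. If $a$ is the action sequence of the second phase, then
\[
\EE_0[\zeta\mid\tau]=\ind\{u=u^*\}\cdot\sum_xp(x)(-1)^{\langle a+v,x\rangle}\cdot
\sum_{x'}p'(x')(-1)^{x'_0+\langle v',x'\rangle}.
\]
Average the square over uniform $\theta$. Parseval's identity, together with $(s-t)^2\le s^2+t^2$ for
$s,t\ge0$, bounds this average by
\[
2^{-c}\sum_xp(x)^2\sum_{x'}p'(x')^2=2^{-c}\,\EE_0[p(X)p'(X')\mid\tau].
\]

Let $Y$ and $Y'$ count the readings that equal the true state in the second and third phases. Given the
past, each step produces such a reading with a fixed probability. Thus $Y$ and $Y'$ are independent
binomial variables, and $\EE[Y]\le t:=\alpha+2^{-n}$.

Each of the $2^n$ candidates for $X$ has posterior weight proportional to $\Lambda$ raised to the number
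of readings that it matches, where $\Lambda=1+\alpha2^{n+1}/(1-\alpha)\le1+\alpha2^{n+2}$. All these
weights are at least one, so $p(X)\le\min\{1,2^{-n}\Lambda^Y\}$. Separating the cases $Y=0$, $Y=1$, and
$Y\ge2$, we get
\[
\EE\bigl[\min\{1,2^{-n}\Lambda^Y\}\bigr]\le2^{-n}+t(2^{-n}+4\alpha)+t^2\le2^{-n}+5t^2
\le10(\alpha^2+2^{-n}).
\]
Exactly $2^m$ candidates for $X'$ agree with the bit observed at step $H$. The same argument bounds
$p'(X')$ by a function of $Y'$ whose mean is at most $10(\beta^2+2^{-m})$. Therefore, for every $\pi$,
\[
\frac1{|\Theta|}\sum_\theta{\rm KL}(\PP^\pi_0\,\|\,\PP^{\theta,\pi})\le
I:=100\,\eta^2\,2^{-c}(\alpha^2+2^{-n})(\beta^2+2^{-m}).
\]

By the chain rule, the average divergence between the laws of the entire interaction is at most $TI$.
The events that the output is $\epsilon$-suboptimal for $\theta$ are disjoint for different $\theta$.
Under the null model, their average probability is thus at most $1/|\Theta|\le1/4$. By Pinsker's and
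Jensen's inequalities, the average success probability is at most $1/4+\sqrt{TI/2}$. Success
probability $3/4$ therefore requires
\[
T\ge\frac1{2I}=\frac{2^c}{12800\,\epsilon^2\,(\alpha^2+2^{-n})(\beta^2+2^{-m})}.
\]
Substituting $2^c\ge\kappa/8$, $2^{c+n}=2^m\ge d/16$, $\alpha=120m/\gamma$, and $\beta=120m/\bnu$
proves Theorem \ref{thm:lower}. \qed

\end{document}
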